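\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\nO}{n_{\mathsf{O}}}
\newcommand{\MoU}{\mathrm{MoU}}

\title{Median-of-Means Generalization Bounds with Outliers:\\ a Short Proof by Pooling Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means and its analogue for $U$-statistics estimate a risk reliably even when part of the sample is corrupted. Laforgue, Staerman and Cl\'emen\c{c}on stated an excess risk bound for the resulting pairwise learning rule over a VC class, with explicit constants and for any proportion of outliers below one half. We give a one-page proof of this bound, with the same constants and for a wider range of confidence levels. It starts from the observation that a contaminated median lies between two averages of clean blocks. The median and the outliers thus disappear before any probability is computed, and a single exponential moment remains to be bounded. The only outside result used is Sauer's lemma. We also recover the underlying concentration bounds for a single mean or $U$-statistic, although the generalization bound no longer needs them.
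\end{abstract}

\section{Introduction}

Most of learning theory is built on empirical averages. Averages are convenient because they are linear: they can be symmetrized, and their exponential moments factorize. They are also fragile, since one corrupted observation can move them arbitrarily far. We work in the following model of corruption.

\begin{assumption}\label{hyp:sample}
In the sample $\Sn=(Z_1,\dots,Z_n)$, the observations at $n-\nO$ fixed but unknown positions are i.i.d.\ with law $P$. The other $\nO$ are arbitrary, and may depend on the former. Their proportion $\varepsilon=\nO/n$ is less than $1/2$.
\end{assumption}

The Median-of-Means (MoM) of \citet{NY83} and \citet{JVV86} is a classical remedy. One fixes $K$ disjoint blocks of $B=\lfloor n/K\rfloor$ indices, independently of the data, and returns a median of the $K$ block means. With a $U$-statistic on each block in place of the mean, one obtains the Median-of-$U$-statistics (MoU). Here a \emph{median} of $u_1,\dots,u_K$ is any $\mu$ such that at least $K/2$ of the $u_k$ are $\ge\mu$ and at least $K/2$ are $\le\mu$. A block is \emph{clean} if it contains no outlier.

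\citet{LSC21}, abbreviated LSC below, study these estimators under Assumption~\ref{hyp:sample}. Their main theorem (LSC, Theorem~1) bounds the excess risk of a decision rule that minimizes the MoU estimate of a pairwise risk over a VC class. Their argument has three stages. The number of deviating clean blocks is first controlled by a binomial tail estimate. Hoeffding's inequality for $U$-statistics is then inserted into this estimate, above a suitable threshold. Finally, the bound for one rule is extended to the class by Sauer's lemma and a union bound. This last stage needs an additional argument: the patterns counted by Sauer's lemma depend on the sample, and two rules with the same pattern may have different risks. For averages the difficulty is removed by a ghost sample, but the median is not an average.

The present paper begins by replacing the median with averages. Let $m=\lceil K/2\rceil-\nO$. At least $m$ clean blocks lie above the median, hence so does their average, and the same holds below. It is therefore enough to control the averages over $m$ clean blocks. Each of them pools a fixed fraction of the sample and contains no outlier, so the textbook computation applies to it. Considering all of them costs a factor $2^K$, which the confidence levels of the theorem absorb. No blockwise deviation probability, binomial tail or threshold is involved, and the ghost sample takes one line.

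Section~\ref{sec:conc} states this reduction and its consequences for a single estimator. Section~\ref{sec:learning} contains the generalization bound. Proofs are gathered in the Appendix, where Sections~\ref{apx:lemma} and~\ref{apx:thm} form the entire proof of the main theorem.

\paragraph{Related Works.}
Uniform bounds for MoM are usually obtained by counting deviating blocks. In the approach of \citet{LM20} and \citet{LLM20}, the count is smoothed and then handled by bounded differences, symmetrization and contraction. The excess risk bound of the latter paper requires $K>4\nO$. \citet{Dep20} controls the count through a VC dimension, and \citet{HP25} symmetrize the median using two ghost samples. These heavier tools cover heavy-tailed losses, which the theorem of LSC and our proof of it do not. \citet{LT26} take the supremum inside each block, which is simple, but measures the complexity of the class at sample size $B$ instead of $n$.

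Our ingredients all have precedents. The comparison of a contaminated median with order statistics of uncontaminated block means is used by \citet{dJM25}, who then study quantiles. Control of averages over all subsets of a given size is the \emph{resilience} of \citet{SCV18}, and the related notion of stability is applied to block means by \citet{DKP20}. Writing a $U$-statistic as a mixture of i.i.d.\ averages is due to \citet{Hoe63}, ghost samples to \citet{VC71}, and the two are combined for pairwise risks by \citet{CLV08}. Our contribution is to observe that pooling reduces the theorem of LSC to this classical computation, with no loss in the constants.

\section{Concentration of MoM-based Estimators by Pooling Blocks}\label{sec:conc}

This section gives the deterministic reduction, then applies it to a fixed kernel. As in LSC, the number of blocks is calibrated by a number $\alpha\in\,]2\varepsilon,1]$, the value $\alpha(\varepsilon)$ of their mapping. We set
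\[
\Gamma=\sqrt{\frac{\alpha}{\alpha-2\varepsilon}},\qquad
\beta=2\Gamma^2,\qquad
\gamma=\frac{\Gamma(1+\Gamma^2)}{2}=\frac{\sqrt{\alpha}\,(\alpha-\varepsilon)}{(\alpha-2\varepsilon)^{3/2}}.
\]
These are their constants $\Gamma(\varepsilon)$, $\beta(\varepsilon)$ and $\gamma(\varepsilon)$.

\subsection{A Deterministic Bound for the Median}

Whenever $K\ge\alpha n$, we have $\nO\le K\varepsilon/\alpha$, and so
\begin{equation}\label{eq:m}
m:=\lceil K/2\rceil-\nO~\ge~\frac K2-\nO~\ge~\frac{K}{2\Gamma^2}>0.
\end{equation}
Call \emph{pool} any set $S$ of $m$ clean blocks. Given a number $u_k$ for each block, write $u_S=\frac1m\sum_{k\in S}u_k$.

\begin{lemma}\label{lem:pool}
Let $K\ge\alpha n$, and let $\mu$ be a median of $u_1,\dots,u_K$. For all $\theta\in\mathbb{R}$ and $\lambda\ge0$,
\[
e^{\lambda|\mu-\theta|}~\le~\sum_{\text{pools }S}\ \sum_{\pm}\ e^{\pm\lambda(u_S-\theta)},
\]
and the double sum has at most $2^K$ terms.
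\end{lemma}

The proof is in Section~\ref{apx:lemma}. The right-hand side involves clean blocks only, and is a convex function of their values.

\subsection{Concentration Bounds for MoM and MoU}

Let $h$ be a symmetric kernel of degree $d\ge1$, with mean $\theta$ and finite variance $\sigma^2$ under $P^{\otimes d}$. Let $U_k(h)$ be the average of $h$ over all $d$-element subsets of the $k$th block, and let $\MoU(h)$ be a median of $U_1(h),\dots,U_K(h)$. This definition requires $B\ge d$, which is understood throughout. The case $d=1$ is MoM. A pool has room for $N$ disjoint $d$-tuples, each inside a block, where by \eqref{eq:m}
\begin{equation}\label{eq:N}
\frac nd~\ge~N:=m\lfloor B/d\rfloor~\ge~\frac{K}{2\Gamma^2}\cdot\frac{n}{2dK}~=~\frac{n}{4d\,\Gamma^2}.
\end{equation}
We have used $\lfloor B/d\rfloor=\lfloor n/(dK)\rfloor$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

The next result is not used in Section~\ref{sec:learning}.

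\begin{proposition}\label{prop:conc}
Let Assumption~\ref{hyp:sample} hold. If $\delta\in[e^{-n/\beta},e^{-n\alpha/\beta}]$ and $K=\lceil\beta\log(1/\delta)\rceil$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:var}
|\MoU(h)-\theta|~\le~4\sqrt{ed}\,\sigma\gamma\sqrt{\frac{1+\log(1/\delta)}{n}}.
\end{equation}
Suppose now that $\E\, e^{\lambda(h-\theta)}\le e^{\lambda^2\rho^2/2}$ under $P^{\otimes d}$ for all $\lambda\in\mathbb{R}$, and take $K=\lceil\alpha n\rceil$. If $\delta\in\,]0,2^{-K}]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:subg}
|\MoU(h)-\theta|~\le~4\sqrt d\,\rho\,\Gamma\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation}
With the same assumption and the same $K$,
\begin{equation}\label{eq:exp}
\E\,|\MoU(h)-\theta|~\le~3\sqrt d\,\rho\,\Gamma\sqrt{K/n}.
\end{equation}
\end{proposition}

The proof is in Section~\ref{apx:prop}. Bounds \eqref{eq:subg} and \eqref{eq:exp} are read off one exponential moment, given by Lemma~\ref{lem:pool}. Under a variance assumption alone this moment may be infinite, so for \eqref{eq:var} we keep the usual count of deviating blocks.

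\paragraph{Comparison with the original bounds.}
Proposition~\ref{prop:conc} contains Propositions~2 and~3 of LSC. Their variance constant $\Sigma^2(h)$ is at least $d!\,\sigma^2\ge d\sigma^2$, and $|h|\le M$ allows $\rho=M$ by Hoeffding's lemma. Their condition $\delta\le e^{-4\alpha n}$ implies $\delta\le2^{-K}$ when $\nO\ge1$, and their convention $K=1$, $\delta\le1/e$ for $\nO=0$ is covered by $\alpha=1/n$. If $1\le\nO\le C_{\mathsf O}^2n^{\alpha_{\mathsf O}}$ and $\Delta=\sqrt{\alpha/\varepsilon}$, then $\sqrt{K/n}\le C_{\mathsf O}\Delta\, n^{-(1-\alpha_{\mathsf O})/2}+n^{-1/2}$. Hence \eqref{eq:exp} gives their bound in expectation, with $3$ in place of both $8$ and $2\sqrt\pi$. Lastly, their derivation of \eqref{eq:var} uses the inequality $2^{1/x}\le x^{-2}$ at $x=1/(1+\Gamma^2)$, which fails when $\Gamma^2>3$. Our proof shows that the stated constant is nevertheless valid for every $\Gamma$.

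\section{Generalization Bound for Pairwise Learning with Outliers}\label{sec:learning}

The observations are now input/output pairs $Z=(X,Y)\in\mathcal X\times\mathcal Y$. Let $\G\subset\{-1,+1\}^{\mathcal X\times\mathcal X}$ be a class of decision rules. Each $g\in\G$ has a symmetric loss $\ell_g(z,z')\ge0$ and a risk $\Risk(g)=\E\,\ell_g(Z,Z')$, where $Z,Z'$ are independent with law $P$. Let $g^*$ minimize $\Risk(g)$ and let $\hat g_{\MoU}$ minimize $\MoU(\ell_g)$ over $\G$. As usual, minimizers are assumed to exist and suprema over $\G$ to be measurable.

\begin{assumption}\label{hyp:vc}
The class $\G$ has VC dimension $V<\infty$, and the loss is a function of the predictions: $\ell_g(z,z')$ depends on $g$ only through its values on $\{x,x'\}^2$.
\end{assumption}

\begin{assumption}\label{hyp:bounded}
For some $M>0$, almost surely $\ell_g(Z,Z')\le M$ for all $g\in\G$.
\end{assumption}

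The second half of Assumption~\ref{hyp:vc} is implicit in LSC, where Sauer's lemma is applied to the losses. Some such link between $g$ and $\ell_g$ is necessary, see Remark~\ref{rmk:loss}. Assumption~\ref{hyp:bounded} puts no restriction on the loss at the outliers, and its null set may be allowed to depend on $g$, see Remark~\ref{rmk:null}.

\begin{theorem}[LSC, Theorem 1]\label{thm:main}
Let Assumptions~\ref{hyp:sample}--\ref{hyp:bounded} hold, and take $K=\lceil\alpha n\rceil$. For every $\delta\in\,]0,2^{-\alpha n}]$, with probability at least $1-\delta$,
\[
\Risk(\hat g_{\MoU})-\Risk(g^*)~\le~8\sqrt2\,M\,\Gamma\sqrt{\frac{V(1+\log n)+\log(1/\delta)}{n}}.
\]
\end{theorem}

The original statement asks for $\delta\le e^{-4\Delta^2\nO}=e^{-4\alpha n}$, a smaller range. The proof, given in Section~\ref{apx:thm}, consists in showing that $D=\sup_{g\in\G}|\MoU(\ell_g)-\Risk(g)|$ satisfies
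\begin{equation}\label{eq:mgf}
\E\,e^{\lambda ND}~\le~2^K\,(4n+1)^V\,e^{N\lambda^2M^2/2}\qquad\text{for all }\lambda\ge0,
\end{equation}
with $N$ given by \eqref{eq:N} for $d=2$. The three factors account for the pools, the patterns of $\G$, and a sum of $N$ random signs. Two extensions follow at once.

\paragraph{Averaging over partitions.}
Theorem~2 of LSC concerns a gradient descent whose limit minimizes the average of $\MoU(\ell_g)$ over all choices of the blocks. The uniform error of this criterion is at most the corresponding average of $D$. Since \eqref{eq:mgf} holds for each choice, with the same $N$, it holds for this average by convexity. The minimizer of the averaged criterion therefore satisfies Theorem~\ref{thm:main} too. This is the statistical half of their Theorem~2; we do not revisit the convergence of the algorithm.

\paragraph{Adversarial positions.}
Suppose that an adversary inspects an i.i.d.\ sample of size $n$ and then chooses which $\nO$ points to replace. Pools are left untouched, so the sum in Lemma~\ref{lem:pool} is at most the same sum over \emph{all} sets of $m$ blocks, evaluated on the original sample. The latter still has at most $2^K$ terms, each bounded as in Section~\ref{apx:thm}. Thus \eqref{eq:mgf} and Theorem~\ref{thm:main} hold unchanged.

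\section{Conclusion}

A contaminated median of block statistics lies between two averages of clean blocks. For bounded losses, this fact reduces the analysis of MoU minimization to that of ordinary empirical risk minimization on at least $n/(8\Gamma^2)$ independent pairs, at the price of a factor $2^K$ in probability. The first quantity explains the constant $\Gamma$ in the bound of LSC, and the second explains the restriction on the confidence level.

\appendix

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:pool}}\label{apx:lemma}

At least $\lceil K/2\rceil$ blocks satisfy $u_k\ge\mu$, and at most $\nO$ of them contain an outlier. Hence some pool has $u_S\ge\mu$. Likewise some pool has $u_S\le\mu$. One term of the sum is therefore at least $e^{\lambda|\mu-\theta|}$. The number of terms is at most $2\binom Km=2\big[\binom{K-1}{m-1}+\binom{K-1}{m}\big]\le2^K$.\qed

\subsection{Proof of Proposition~\ref{prop:conc}}\label{apx:prop}

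Write $W=|\MoU(h)-\theta|$ and $L=\log(1/\delta)$.

\paragraph{Sub-Gaussian kernels.}
Fix a pool $S$. Shuffle each of its blocks uniformly at random, and cut out $\lfloor B/d\rfloor$ consecutive disjoint $d$-tuples. The resulting tuples $T_1,\dots,T_N$ are i.i.d.\ with law $P^{\otimes d}$, and $NU_S(h)=\E[\sum_jh(T_j)\mid\Sn]$. By Jensen's inequality, $\E\, e^{\lambda N(U_S(h)-\theta)}\le e^{N\lambda^2\rho^2/2}$ for all real $\lambda$. Lemma~\ref{lem:pool} then gives
\[
\E\,e^{\lambda NW}\le2^Ke^{N\lambda^2\rho^2/2}\qquad(\lambda\ge0).
\]
Let $t$ be the right-hand side of \eqref{eq:subg}. Markov's inequality with $\lambda=t/\rho^2$, together with \eqref{eq:N}, yields $\Prob\{W>t\}\le2^Ke^{-Nt^2/(2\rho^2)}\le2^K\delta^2\le\delta$. Jensen's inequality yields
\[
\E\,W\le\inf_{\lambda>0}\Big(\frac{K\log2}{\lambda N}+\frac{\lambda\rho^2}{2}\Big)=\rho\sqrt{\frac{2K\log2}{N}},
\]
and \eqref{eq:exp} follows from \eqref{eq:N} and $8\log2\le9$.

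\paragraph{Finite variance.}
We may assume $\sigma>0$. Let $t$ be the right-hand side of \eqref{eq:var}, and $q=1/(1+\Gamma^2)\le1/2$. The range of $\delta$ ensures $\alpha n\le K\le n$. By \eqref{eq:m}, the number $J$ of clean blocks satisfies $J\ge K-\nO\ge K/2+K/\beta=K/(q\beta)$. Hence $qJ\ge L$ and $(1-q)J=\Gamma^2qJ\ge K/2$.

Let $F$ count the clean blocks with $|U_k(h)-\theta|>t$. If $W>t$, at most $K/2$ blocks are within $t$ of $\theta$, so $F\ge J-K/2\ge qJ$. A $U$-statistic of degree $d$ on $B$ i.i.d.\ points has variance at most $d\sigma^2/B$ \citep{Hoe48}, and $B\ge n/(2K)\ge n/(2\beta(1+L))$. By Chebyshev's inequality, $F$ is binomial with $J$ trials and parameter
\[
p\le\frac{d\sigma^2}{Bt^2}\le\frac{\beta}{8e\gamma^2}=\frac{q^2}{e}.
\]
Since $1+(e^2-1)p\le1+\frac52q^2\le1+q+\frac12q^2\le e^q$, we conclude that
\[
\Prob\{W>t\}\le e^{-2qJ}\,\E\, e^{2F}=e^{-2qJ}\big(1+(e^2-1)p\big)^J\le e^{-qJ}\le\delta.\tag*{\qedsymbol}
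\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:thm}

We use Sauer's lemma \citep{Sau72}: a class of VC dimension $V$ has at most $\sum_{i\le V}\binom ri\le(r+1)^V$ distinct restrictions to a set of $r$ points. If $V=0$, then $\G$ has one element and there is nothing to prove, so let $V\ge1$. Recall from \eqref{eq:N} that $N=m\lfloor B/2\rfloor$ satisfies $n/(8\Gamma^2)\le N\le n/2$.

Fix a pool $S$. Shuffle each of its blocks uniformly at random, and pair off consecutive observations, dropping the last one if $B$ is odd. The resulting pairs $T_1,\dots,T_N$ are disjoint and clean, hence i.i.d.\ with law $P\otimes P$. Let $T'_1,\dots,T'_N$ be fresh independent pairs with the same law, and set $\xi_j(g)=\ell_g(T_j)-\ell_g(T'_j)\in[-M,M]$. Given the sample, each $T_j$ is uniform among the pairs of its block, so that
\[
N\big(U_S(\ell_g)-\Risk(g)\big)=\E\Big[\sum_{j=1}^N\xi_j(g)\Bigm|\Sn\Big].
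\]
Let $s_1,\dots,s_N$ be independent uniform signs. For every $\lambda\in\mathbb{R}$,
\begin{equation}\label{eq:chain}
\E\sup_ge^{\lambda N(U_S(\ell_g)-\Risk(g))}
\le\E\sup_ge^{\lambda\sum_j\xi_j(g)}
=\E\sup_ge^{\lambda\sum_js_j\xi_j(g)}
\le(4n+1)^Ve^{N\lambda^2M^2/2}.
\end{equation}
The first step is Jensen's inequality. The second holds because exchanging $T_j$ and $T_j'$ preserves the joint law and changes the sign of $\xi_j$. For the third, condition on the $2N$ pairs. The vector $(\xi_j(g))_{j\le N}$ is determined by the values of $g$ at no more than $8N\le4n$ points, so it takes at most $(4n+1)^V$ values. Bound the supremum by the sum over these values: each term has expectation $\prod_j\cosh(\lambda\xi_j(g))\le e^{N\lambda^2M^2/2}$.

Now apply Lemma~\ref{lem:pool} with $u_k=U_k(\ell_g)$, $\theta=\Risk(g)$ and $\lambda N$ in place of $\lambda$. Take the supremum over $g$ term by term, and use \eqref{eq:chain} on each of the at most $2^K$ terms. This proves \eqref{eq:mgf}.

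Finally, let $t=4\sqrt2\,M\Gamma\sqrt{(V\log(en)+\log(1/\delta))/n}$. Markov's inequality applied to \eqref{eq:mgf} with $\lambda=t/M^2$ gives
\[
\Prob\{D>t\}~\le~2^K(4n+1)^Ve^{-Nt^2/(2M^2)}~\le~\frac2\delta\,(4n+1)^V\,\frac{\delta^2}{(en)^{2V}}~\le~\delta.
\]
Here we used $2^K\le2^{\alpha n+1}\le2/\delta$ and $N\ge n/(8\Gamma^2)$, and then $2(4n+1)\le(en)^2$ for $n\ge2$. On the event $\{D\le t\}$,
\[
\Risk(\hat g_{\MoU})\le\MoU(\ell_{\hat g_{\MoU}})+t\le\MoU(\ell_{g^*})+t\le\Risk(g^*)+2t.\tag*{\qedsymbol}
\]

\begin{remark}\label{rmk:loss}
If $\ell_g$ could depend on $g$ in an arbitrary way, the VC dimension would carry no information. Let $X$ be uniform on $\mathcal X=[0,1]$. Consider the constant loss $1/2$ and the losses $\mathbf 1\{\{x,x'\}\not\subset A\}$, where $A$ is a finite union of rational intervals of total length at most $1/2$. Label these countably many losses by distinct threshold rules, so that $V=1$. Some $A$ contains all the inputs, so every MoU minimizer has criterion $0$ and excess risk at least $1/4$. Yet for $\nO=1$, $\alpha=4/n$ and $\delta=e^{-16}$, the bound of Theorem~\ref{thm:main} tends to $0$.
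\end{remark}

\begin{remark}\label{rmk:null}
Suppose only that $\ell_g\le M$ almost surely for each $g$ separately. Replace $\ell_g$ by $\min(\ell_g,M)$ on the clean blocks, and leave the other blocks alone. The risks are unchanged, and the bound on $D$ applies to the modified criterion, since it uses clean blocks only. This criterion is at most the original one for every $g$, and equals it almost surely at $g^*$. The last display of the proof thus remains valid.
\end{remark}

\end{document}
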